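\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\Sone}{\mathbb S^1}
\newcommand{\Bb}{\overline{\mathbb B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator{\dom}{dom}

\title{The Exact Smoothing Threshold for Whole-Sequence Convergence of
Full-Splitting Methods under the Kurdyka--\L ojasiewicz Property}
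\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The smoothing-based full-splitting proximal subgradient method (S-FSPS) of
Bo\c{t}, Li, and Tao need not converge under its standing assumptions. We
determine exactly when the Kurdyka--\L ojasiewicz (KL) property of the problem
restores convergence. For any nonincreasing, vanishing, nonsummable smoothing
schedule $\{\gamma_k\}$, the primal sequence converges on every KL instance if
and only if $\sum_k\gamma_k^{3/2}<\infty$. For KL exponent $\nu\in[1/2,1)$ and a
power schedule of order $k^{-\beta}$, the exact condition is
$\beta>2\nu/(2\nu+1)$. When it fails, there is a planar instance with a convex
objective on which every run whose first iterate is not optimal has a whole
circle of cluster points. This includes the standard choice $\beta=1/3$. With a
nonsmooth denominator, the KL property of the objective alone is insufficient
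for every schedule. We also find the exact threshold for adaptive smoothing:
halving $\gamma_k$ when the residual falls below $\gamma_k^\kappa$ gives
convergence on every KL instance if and only if $\kappa\le1/2$. For $\kappa=1/2$,
each such run reaches accuracy $\varepsilon$ in $o(\varepsilon^{-3})$ iterations.
\end{abstract}

\section{Introduction}

In nonconvex optimization, convergence of all the iterates is usually deduced
from the Kurdyka--\L ojasiewicz (KL) property. For proximal, forward--backward,
and alternating methods, this property of the objective forces bounded iterates
to have finite length \cite{ABS,BST}. We ask how much of this principle survives
when a nonsmooth term is replaced by a smooth approximation that changes at
every iteration.

Variable smoothing applies a gradient step to $g_{\gamma_k}\circ A+h$, where
$g_\gamma$ is the Moreau envelope of $g$ and $\gamma_k\downarrow0$. It requires the
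proximal map of $g$, but never that of $g\circ A$. B\"ohm and Wright \cite{BW}
obtain the complexity $O(\varepsilon^{-3})$ with $\gamma_k$ of order $k^{-1/3}$.
Chen's smoothing gradient method \cite{Chen} instead reduces the parameter
whenever the smoothed gradient falls below a multiple of it. Bo\c{t}, Li, and Tao
\cite{BLT} bring variable smoothing to fractional programs through the
smoothing-based full-splitting proximal subgradient method (S-FSPS), and prove
that some cluster point is a limiting lifted stationary point.

Tao \cite{Tao1} shows that the whole S-FSPS sequence may fail to converge. The
examples use a harmonic schedule and a spiral orbit that is built into the
objective by Whitney extension. That paper leaves open what happens under a KL
assumption, and explains why the usual argument does not apply.

Two sufficient conditions have since appeared. For schedules of order
$k^{-\beta}$, Tao \cite{Tao2} proves convergence when $1/2<\beta\le1$ and a
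\emph{lifted} potential, which contains the smoothing parameter as a variable,
is KL. This covers problems all of whose data are definable. Xu, Li, and Pong
\cite{XLP} assume the KL property of the objective itself, and prove convergence
of a variable smoothing method for exponents in $(2/3,1)$. These theorems do not
tell whether $1/2$ and $2/3$ are limitations of the method or of the proofs.

We show that they are limitations of the method. Smoothing changes function
values by $O(\gamma)$, and we construct a convex function $g$ for which this change
is a ridge along a logarithmic spiral. The ridge is absent from the objective,
but it stops any slope smaller than a constant times $\sqrt\gamma$. The iterates
then slide along it with steps of size up to $\gamma\cdot\sqrt\gamma$. Spiral
potentials of this general form are classical; see \cite{PdM,AMA}. Here the
spiral is created by the algorithm, while the objective is convex and
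rotationally symmetric.

\paragraph{Contributions}
We prove the following results.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item \textbf{An exact criterion.}
S-FSPS converges on every KL instance (Definition~\ref{def:KL}) if and only if
\[
\sum_{k=0}^\infty\gamma_k^{3/2}<+\infty
\]
(Theorem~\ref{thm:main}). The criterion applies to every schedule allowed by the
method, however irregular. In particular, the KL property and square
summability together are insufficient.

\item \textbf{Exact dependence on the KL exponent.}
For exponent $\nu\in[1/2,1)$ and power schedules, the criterion is
$\beta>2\nu/(2\nu+1)$ (Theorem~\ref{thm:power}). Otherwise there is an instance on
which every run whose first iterate is not optimal fails to converge. The restriction
$\beta>1/2$ under the lifted KL hypothesis of \cite{Tao2} is also sharp
(Proposition~\ref{prop:lift}).

\item \textbf{Nonsmooth denominators.}
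For such denominators our convergence theorem uses the KL property of the
Fenchel potential. It cannot be replaced by that of the objective: one instance
with a convex semialgebraic objective defeats every schedule
(Theorem~\ref{thm:frac}).

\item \textbf{Adaptive smoothing.}
Halving $\gamma_k$ when the residual falls below $\gamma_k^\kappa$ gives convergence
on every KL instance exactly when $\kappa\le1/2$ (Theorem~\ref{thm:adaptive}).
Thus the customary linear test can fail. The square-root test converges and
needs $o(\varepsilon^{-3})$ iterations on each KL instance.
\end{enumerate}

\paragraph{Organization}
Section~\ref{sec:setting} describes the method and the KL hypotheses.
Section~\ref{sec:length} proves the sufficient conditions, and
Section~\ref{sec:counter} proves their necessity. Adaptive rules are treated in
Section~\ref{sec:adaptive}, and Section~\ref{sec:conclusion} contains closing remarks.
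Two elementary lemmas are proved in the appendices.

\section{S-FSPS and the KL Convergence Question}\label{sec:setting}

We write $\iota_{\cS}$, $N_{\cS}$, and $\Proj_{\cS}$ for the indicator function,
normal cone, and projection of a closed convex set $\cS$. The limiting
subdifferential is $\partial$, and $f^*$ is the conjugate of $f$. The closed unit
disc and unit circle in $\R^2$ are $\Bb$ and $\Sone$. For a proper, lower
semicontinuous, convex $g$, the envelope
$g_\gamma(w):=\min_v\{g(v)+\norm{v-w}^2/(2\gamma)\}$ is convex and has a
$1/\gamma$-Lipschitz gradient, and
\begin{equation}\label{eq:moreau}
z=\nabla g_\gamma(w)\quad\Longleftrightarrow\quad z\in\partial g(w-\gamma z).
\end{equation}
The problem under study is
\begin{equation}\label{eq:problem}
\min_{x\in\cS}F(x):=\frac{G(x)}{f(Kx)},\qquad G:=g\circ A+h .
\end{equation}
Composite optimization is the case $f\equiv1$. The assumptions of \cite{BLT,Tao1}
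are in force throughout.

\begin{assumption}\label{ass}
The feasible set $\cS\subseteq\R^n$ is nonempty, compact, and convex. The maps
$A,K$ are linear and nonzero, the functions $f,g$ are proper, lower
semicontinuous, and convex, and $h$ has an $L$-Lipschitz gradient near $\cS$, with
$L>0$. In addition:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $K(\cS)\subseteq\operatorname{int}\dom f$, and $0<m\le f\circ K\le M$ on $\cS$;
\item $G_{\min}:=\inf_{\cS}G>0$;
\item $\dist(0,\partial g(Ax))\le\ell$ on $\cS$ for some $\ell>0$.
\end{enumerate}
\end{assumption}

A point $x\in\cS$ is a \emph{limiting lifted stationary point} if
\[
0\in A^*\partial g(Ax)+\nabla h(x)+N_{\cS}(x)-F(x)K^*\partial f(Kx).
\]
Put $G_\gamma:=g_\gamma\circ A+h$ and $\lambda:=\ell^2/(2m)$. By
\cite[Lemma~2.5]{Tao2}, $G$ is Lipschitz on $\cS$, and for $x\in\cS$ and
$0<\gamma'\le\gamma$,
\begin{equation}\label{eq:envelope}
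\norm{\nabla g_\gamma(Ax)}\le\ell,\quad
0\le G(x)-G_\gamma(x)\le\tfrac{\ell^2}2\gamma,\quad
G_{\gamma'}(x)-G_\gamma(x)\le\tfrac{\ell^2}2(\gamma-\gamma').
\end{equation}

\begin{algorithm}[S-FSPS \cite{BLT}]
Take $\chi>1$ and a positive nonincreasing sequence $\{\gamma_k\}$, and set
$\alpha_k:=[\chi(L+\norm A^2/\gamma_k)]^{-1}$. Given $x^0\in\cS$, $z^0$, and
$\theta_0>0$, compute for $k\ge0$
\begin{align*}
y^{k+1}&\in\partial f(Kx^k),\\
x^{k+1}&:=\Proj_{\cS}\bigl(x^k-\alpha_k(\nabla h(x^k)+A^*z^k-\theta_kK^*y^{k+1})\bigr),\\
z^{k+1}&:=\nabla g_{\gamma_k}(Ax^{k+1}),\qquad
\theta_{k+1}:=G_{\gamma_k}(x^{k+1})/f(Kx^{k+1}).
\end{align*}
\end{algorithm}

The schedule is \emph{admissible} if $\gamma_k\to0$ and $\sum_k\gamma_k=\infty$. A
\emph{power schedule} is a positive multiple of $(k+K_0)^{-\beta}$, where $K_0\ge1$
and $0<\beta\le1$. The ratio $\alpha_k/\gamma_k$ always lies between two positive
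constants. Define the residual and, for $k\ge1$, the model
\begin{align*}
s_k&:=\norm{x^{k+1}-x^k}/\alpha_k,\\
Q_k(x)&:=G_{\gamma_{k-1}}(x)-\theta_k\bigl(f(Kx^k)+\ip{K^*y^{k+1}}{x-x^k}\bigr).
\end{align*}
The next estimates are essentially those of \cite{BLT,Tao1,Tao2}.
Appendix~\ref{app:descent} proves them without assuming admissibility.

\begin{lemma}\label{lem:descent}
The following statements hold for $k\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\theta_k\le F(x^k)\le\theta_k+\lambda\gamma_{k-1}$, and $\theta_k>0$ if
$\gamma_{k-1}\le G_{\min}/\ell^2$.
\item If $\theta_k\ge0$ or $f$ is constant, then
$\theta_{k+1}+\lambda\gamma_k\le\theta_k+\lambda\gamma_{k-1}-\alpha_ks_k^2/(2M)$.
\item $\dist\bigl(0,\nabla Q_k(x^{k+1})+N_{\cS}(x^{k+1})\bigr)\le2s_k$.
\item If $\gamma_k\to0$, then $\theta_k$ and $F(x^k)$ have a common limit
$\bar\theta$, and every limit of $x^k$ along a subsequence with $s_k\to0$ is a
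limiting lifted stationary point. If the schedule is admissible, then
$\liminf_ks_k=0$.
\end{enumerate}
\end{lemma}

A lower semicontinuous function $\cP$ is \emph{KL} if for every $\bar u\in\dom\cP$
there are $\delta>0$ and a continuous concave function $\varphi$ on $[0,\delta)$,
with $\varphi(0)=0$ and a positive continuous derivative on $(0,\delta)$, such that
\begin{equation}\label{eq:KL}
\varphi'(\cP(u)-\cP(\bar u))\,\dist(0,\partial\cP(u))\ge1
\end{equation}
whenever $\norm{u-\bar u}<\delta$ and $0<\cP(u)-\cP(\bar u)<\delta$. It has
\emph{exponent} $\nu$ if each $\varphi$ can be taken to be a multiple of $t^{1-\nu}$.
A single pair $(\delta,\varphi)$, of the same form, serves all points of a compact
set on which $\cP$ is constant \cite[Lemma~6 and its proof]{BST}.

\begin{definition}\label{def:KL}
An instance of \eqref{eq:problem} is a \emph{KL instance} (with exponent $\nu$) if
one of the following holds.
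\begin{enumerate}[label=\textup{(\alph*)}]
\item The function $f$ has a Lipschitz gradient near $K(\cS)$, and
$\cP:=F+\iota_{\cS}$ is KL (with exponent $\nu$).
\item The Fenchel potential is KL (with exponent $\nu$). It is defined by
$\cP(x,y):=G(x)/(\ip{Kx}y-f^*(y))$ if $x\in\cS$ and the denominator is positive,
and by $+\infty$ otherwise.
\end{enumerate}
\end{definition}

Neither condition involves smoothing. For composite problems, (a) is the usual
requirement that the objective be KL. The question is which schedules make
S-FSPS converge on all KL instances.

\section{Finite-Length Criterion}\label{sec:length}

Call an index $k\ge1$ \emph{fast} if $2s_k\ge\sqrt{\gamma_{k-1}}$, and \emph{slow}
otherwise. When $\gamma_k\to0$, put $E_k:=\theta_k+\lambda\gamma_{k-1}-\bar\theta$. By
Lemma~\ref{lem:descent}, $E_k\to0$, and for large $k$,
\begin{equation}\label{eq:E}
0\le E_{k+1}\le E_k-\alpha_ks_k^2/(2M).
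\end{equation}
We first show that fast steps never cause nonconvergence. The proof trades an
error $\gamma$ in value for an error $\sqrt\gamma$ in position and subgradient.
This device goes back to Br\o ndsted and Rockafellar \cite{BR}, and approximate
subgradients are also the basis of the KL analysis in \cite{XLP}.

\begin{proposition}\label{prop:fast}
On a KL instance, if $\gamma_k\to0$, then
$\sum_{k\ \mathrm{fast}}\norm{x^{k+1}-x^k}<\infty$. If the exponent is
$\nu\in[1/2,1)$, there is also a constant $C$ such that
\begin{equation}\label{eq:slow}
E_k\le C\gamma_{k-1}^{1/(2\nu)}\qquad\text{for all large slow }k.
\end{equation}
\end{proposition}

\begin{proof}
Let $k$ be large, so that $0<\theta_k\le F_{\max}:=\max_{\cS}F$, and put
$\varepsilon_k:=s_k+\sqrt{\gamma_{k-1}}$. All constants are independent of $k$.

\medskip\noindent\textbf{Step 1: a lower bound for the model.}
The function $Q_k+\frac L2\norm\cdot^2$ is convex on $\cS$. Thus
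Lemma~\ref{lem:descent}(iii) gives, for $x\in\cS$,
\[
Q_k(x)\ge Q_k(x^{k+1})-2s_k\norm{x-x^{k+1}}-\tfrac L2\norm{x-x^{k+1}}^2 .
\]
The vectors $y^{k+1}$ are bounded by Assumption~\ref{ass}(i). Together with
\eqref{eq:envelope}, this shows that the $Q_k$ are uniformly Lipschitz on $\cS$.
Also $Q_k(x^k)=0$ and
$\norm{x^{k+1}-x^k}\le C\gamma_ks_k\le C'\min\{\varepsilon_k,\varepsilon_k^2\}$. Hence
\begin{equation}\label{eq:Qlower}
Q_k(x)\ge-C(\varepsilon_k^2+\norm{x-x^k}^2)\qquad(x\in\cS).
\end{equation}

\medskip\noindent\textbf{Step 2: a nearby point with a small subgradient.}
In case (a) of Definition~\ref{def:KL}, write $u=x$ and $u^k=x^k$. In case (b),
write $u=(x,y)$ and $u^k=(x^k,y^{k+1})$. In both cases $\cP$ is lower
semicontinuous and $\cP(u^k)=F(x^k)$. The denominator $\Delta(u)$ of $\cP(u)$ satisfies
\[
\Delta(u)\le f(Kx^k)+\ip{K^*y^{k+1}}{x-x^k}+C\norm{u-u^k}^2 .
\]
In case (a) this is the descent lemma. In case (b) it follows from
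$\ip{Kx^k}y-f^*(y)\le f(Kx^k)$. Since $G\ge G_{\gamma_{k-1}}$,
\eqref{eq:Qlower} yields
\[
G(x)-\theta_k\Delta(u)\ge-C(\varepsilon_k^2+\norm{u-u^k}^2)\qquad(u\in\dom\cP).
\]
If $\Delta(u)\le G_{\min}/F_{\max}$, then $\cP(u)\ge F_{\max}\ge\theta_k$. Otherwise
we divide by $\Delta(u)$. Consequently, for some $C_0>0$ and all $u$,
\[
\cP(u)\ge\theta_k-C_0(\varepsilon_k^2+\norm{u-u^k}^2).
\]
Let $\hat u^k$ minimize $\cP+2C_0\norm{\cdot-u^k}^2$. Comparison with $u^k$ gives
\[
\theta_k-C_0\varepsilon_k^2+C_0\norm{\hat u^k-u^k}^2
\le\cP(\hat u^k)+2C_0\norm{\hat u^k-u^k}^2\le\theta_k+\lambda\gamma_{k-1}.
\]
Moreover, $4C_0(u^k-\hat u^k)\in\partial\cP(\hat u^k)$. Hence, for some $C_*>0$,
\begin{equation}\label{eq:near}
\begin{gathered}
\norm{\hat u^k-u^k}\le C_*\varepsilon_k,\qquad
\dist(0,\partial\cP(\hat u^k))\le C_*\varepsilon_k,\\
E_k-C_*\varepsilon_k^2\le\cP(\hat u^k)-\bar\theta\le E_k.
\end{gathered}
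\end{equation}

\medskip\noindent\textbf{Step 3: summation.}
If $E_k=0$ for some large $k$, both assertions follow from \eqref{eq:E}. Assume
otherwise. The cluster set of $\{u^k\}$ is compact, and $\cP=\bar\theta$ on it; in
case (b) this uses the closedness of the graph of $\partial f$. Choose $\varphi$
for this set.

If $E_k\ge2C_*\varepsilon_k^2$ and $k$ is large, then $\hat u^k$ is close to the
cluster set and $E_k/2\le\cP(\hat u^k)-\bar\theta\le E_k$. By \eqref{eq:KL},
\eqref{eq:near}, and concavity, every large $k$ therefore satisfies
\begin{equation}\label{eq:alt}
C_*\varphi'(E_k/2)\,\varepsilon_k\ge1\qquad\text{or}\qquad E_k\le2C_*\varepsilon_k^2 .
\end{equation}
Thus a suitable multiple $\tilde\varphi$ of $t\mapsto\varphi(t/2)+\sqrt t$
satisfies $\tilde\varphi'(E_k)\varepsilon_k\ge1$. At a fast index
$\varepsilon_k\le3s_k$, so
\[
\tilde\varphi(E_k)-\tilde\varphi(E_{k+1})
\ge\tilde\varphi'(E_k)\frac{\alpha_ks_k^2}{2M}\ge\frac{\norm{x^{k+1}-x^k}}{6M}.
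\]
The left side is nonnegative at slow indices too, so telescoping proves the
first assertion. For exponent $\nu\ge1/2$, \eqref{eq:alt} gives
$E_k^\nu\le C\varepsilon_k$, which implies \eqref{eq:slow}.
\end{proof}

\begin{theorem}\label{thm:positive}
Consider a KL instance and an admissible schedule. Suppose that either
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sum_k\gamma_k^{3/2}<\infty$; or
\item the exponent is $\nu\in[1/2,1)$, and the schedule is a power schedule with
$\beta>2\nu/(2\nu+1)$.
\end{enumerate}
Then $\{x^k\}$ has finite length and converges to a limiting lifted stationary
point.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:fast}, only the slow steps need to be summed. Each has
length at most $C\gamma_{k-1}^{3/2}$, which settles (i). For (ii), let $k'$ be the
first slow index in $J:=[2^j,2^{j+1})$, if there is one. For large $j$, the
Cauchy--Schwarz inequality, \eqref{eq:E}, and \eqref{eq:slow} give
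\[
\Bigl(\sum_{k\in J,\ k\ge k'}\alpha_ks_k\Bigr)^2
\le2ME_{k'}\sum_{k\in J}\alpha_k\le C\,2^{j(1-\beta-\beta/(2\nu))}.
\]
The exponent is negative, so the lengths are summable over $j$. Stationarity of
the limit follows from Lemma~\ref{lem:descent}(iv).
\end{proof}

\section{Counterexamples}\label{sec:counter}

We now prove that both conditions in Theorem~\ref{thm:positive} are necessary.
The parameter $\chi>1$ is arbitrary and fixed.

\begin{theorem}\label{thm:main}
For every admissible schedule, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\sum_k\gamma_k^{3/2}<\infty$.
\item On every KL instance, every primal S-FSPS sequence has finite length and
converges to a limiting lifted stationary point.
\item On every KL instance with $n=2$, $f\equiv1$, and a convex $C^{1,1}$
objective, every primal S-FSPS sequence converges.
\end{enumerate}
\end{theorem}

In the examples the solution set is $\Bb$. Call a run \emph{nontrivial} if
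$x^1\notin\Bb$.

\begin{theorem}\label{thm:power}
Let $\nu\in[1/2,1)$ and $p:=1/(1-\nu)$. With a power schedule, S-FSPS converges on
every KL instance with exponent $\nu$ if and only if $\beta>2\nu/(2\nu+1)$. If
$\beta\le2\nu/(2\nu+1)$, there is such an instance with $\cS=\frac32\Bb$, $f\equiv1$, and
\[
F(x)=1+a_0\dist(x,\Bb)^p\qquad(x\in\cS),
\]
where $a_0>0$, on which every nontrivial run has cluster set $\Sone$.
\end{theorem}

\subsection{Basic Construction}

For $x\in\R^2$, put $d:=\dist(x,\Bb)$ and $\Phi:=d^2/2$. Where $d>0$, let
$\vartheta$ be the polar angle, and set
\[
\omega:=\vartheta+\log d,\qquad \mathbf e:=x/\norm x,\qquad x^\perp:=(-x_2,x_1),\qquad
\xi:=d\,\mathbf e-x^\perp .
\]
The phase $\omega$ is defined modulo $2\pi$, and its level curves wind infinitely
often toward $\Sone$. We have
\[
\nabla\omega=\mathbf e/d+x^\perp/\norm x^2,\qquad \ip{\nabla\omega}\xi=0,\qquad
\ip{\mathbf e}\xi=d .
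\]

\begin{lemma}\label{lem:convex}
There is $\eta\in(0,1]$ with the following property. Let $i\in\{2,4\}$, and let $U$
be $d^i\sin\omega$ or $d^i(1-\cos\omega)$, extended by zero to $\Bb$. Then $\nabla U$
is locally Lipschitz and $d^i\pm4\eta U$ is convex. If $i=2$, then $\eta\nabla U$ is
$\frac12$-Lipschitz.
\end{lemma}

The proof is in Appendix~\ref{app:convex}. Put $D:=\eta d^2(1-\cos\omega)$. Then
$\Phi-D$ is convex. Since $D\ge0$ and $\nabla D$ is $\frac12$-Lipschitz and vanishes
on $\Bb$,
\begin{equation}\label{eq:D}
\norm{\nabla D}\le d/2,\qquad \norm{\nabla D}^2\le D\le(d\,\omega)^2/2,\qquad
\ip{\nabla D}\xi=2D .
\end{equation}

A \emph{profile} is a convex function $\psi$ on $[0,\infty)$ such that
$\psi(0)=\psi'(0)=0$, $\psi'>0$ on $(0,\infty)$, and $\psi'$ is $1$-Lipschitz. Given
a profile, define
\begin{equation}\label{eq:instance}
\begin{gathered}
Ax:=(x,0)\in\R^3,\qquad K:=I_2,\qquad f\equiv1,\qquad h:=1+\psi(d)-\Phi,\\
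g(x,t):=\max\{\Phi(x)+2t,\ \Phi(x)-D(x)+t\}.
\end{gathered}
\end{equation}
The function $g$ is finite and convex, and $g(Ax)=\Phi(x)$. Therefore
\[
F=G=1+\psi(d).
\]
The gradient $\nabla h=(\psi'(d)-d)\mathbf e$ is $1$-Lipschitz and has norm at most
$d$. We use the upper bound $L=5$, so that $\alpha_k\le\min\{1/5,\gamma_k\}$.

Let $\cS$ be a disc centered at $0$ of radius greater than $1$. Assumption~\ref{ass}
holds, and $\dist(0,\nabla F+N_{\cS})=\psi'(d)$. Hence \eqref{eq:KL} holds at the
minimizers with $\varphi=\psi^{-1}$. It holds at the other points because
$\psi'(d)>0$ there. So \eqref{eq:instance} is a KL instance with a convex $C^{1,1}$
objective. Unless stated otherwise, $\cS=\frac32\Bb$. Since
$(\nabla\Phi(x),2)\in\partial g(Ax)$, we can then take $\ell=\sqrt6$, $m=M=1$, and
$\lambda=3$.

The next lemma shows how smoothing brings $D$ into the iteration.

\begin{lemma}\label{lem:gradient}
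Let $0<d(x)\le1/2$ and $\gamma>0$. There are $\mu\in[0,1]$ and $\hat x\notin\Bb$
with $\norm{\hat x-x}\le\frac32\gamma d$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\norm{\nabla G_\gamma(x)}\le\frac52d$ and
$\norm{\nabla G_\gamma(x)-\psi'(d)\mathbf e+\mu\nabla D(x)}\le3\gamma d$;
\item $\mu=1$ if $D(x)\le\gamma/2$, and $\mu=0$ if $D(x)>3\gamma$;
\item $\ip{\nabla G_\gamma(x)}\xi\ge d\,\psi'(d)-9\gamma$;
\item $\ip{\nabla G_\gamma(x)}{x^\perp}=-\mu\eta\,d(\hat x)^2\sin\omega(\hat x)$, and
this number has absolute value at most $2d\sqrt\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:moreau} and the subdifferential rule for a maximum,
\[
\nabla g_\gamma(Ax)=(\zeta,2-\mu),\qquad \zeta=\nabla H(\hat x),\qquad
\hat x=x-\gamma\zeta,\qquad H:=\Phi-\mu D,
\]
where $\mu\in[0,1]$ is the weight of the second piece of $g$ at
$(\hat x,-\gamma(2-\mu))$. A piece with positive weight is active. Thus
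\begin{equation}\label{eq:active}
\mu>0\ \Longrightarrow\ D(\hat x)\le2\gamma,\qquad
\mu<1\ \Longrightarrow\ D(\hat x)\ge\gamma .
\end{equation}
The function $H$ is convex, and its gradient is $\frac32$-Lipschitz and vanishes
on $\Bb$. In particular $\hat x\notin\Bb$, since otherwise $\zeta=0$ and $\hat x=x$.
Monotonicity of $\nabla H$ gives $\norm\zeta\le\norm{\nabla H(x)}\le\frac32d$, and so
$\norm{\zeta-\nabla H(x)}\le3\gamma d$. Since $\nabla G_\gamma(x)=\zeta+\nabla h(x)$,
this proves (i).

The map $\prox_{\gamma H}$ is nonexpansive, fixes $\Bb$, and sends $x$ to $\hat x$.
Hence $d(\hat x)\le d$, and \eqref{eq:D} gives
$|D(\hat x)-D(x)|\le\frac34\gamma d^2\le\gamma/4$. Now (ii) follows from
\eqref{eq:active}. Part (iii) follows from (i), \eqref{eq:D},
$\mu D(x)\le3\gamma$, and $\norm\xi\le2$.

Finally, $\nabla h$ is radial and $x-\hat x$ is parallel to $\zeta$. Thus
$\ip{\nabla G_\gamma(x)}{x^\perp}=\ip\zeta{\hat x^\perp}=-\mu\,\partial_\vartheta D(\hat x)$.
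This is the identity in (iv). The bound follows from \eqref{eq:active} and
$\sin^2\omega\le2(1-\cos\omega)$.
\end{proof}

Write $d_k:=d(x^k)$. For $k\ge1$, the iteration is a projected gradient step on
$G_{\gamma_{k-1}}$. Along a nontrivial run, Lemma~\ref{lem:gradient}(i) gives
\begin{equation}\label{eq:step}
\norm{x^{k+1}-x^k}\le\tfrac52\alpha_kd_k\le d_k/2,\qquad d_{k+1}\ge d_k/2>0 .
\end{equation}
If $z^0=0$, the same holds at $k=0$, so every nonoptimal $x^0$ starts a nontrivial
run. Choose the angles $\vartheta_k$ continuously along the polygonal path, and
put $\omega_k:=\vartheta_k+\log d_k$. If $d_k\to0$ and $\vartheta_k\to\infty$, the
cluster set is $\Sone$, because the steps tend to zero.

Let $\mu_k$ be the weight in Lemma~\ref{lem:gradient} at $(x^k,\gamma_{k-1})$. We
have $\norm{\nabla^2\omega}\le C/d^2$. Whenever the projection is inactive,
Taylor's formula, \eqref{eq:step}, and $\alpha_k\le\gamma_{k-1}$ therefore give
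\begin{equation}\label{eq:phase}
\frac{\omega_{k+1}-\omega_k}{\alpha_k}
=-\frac{\psi'(d_k)}{d_k}
+\mu_k\eta\Bigl[2(1-\cos\omega_k)+\Bigl(1+\frac{d_k^2}{\norm{x^k}^2}\Bigr)\sin\omega_k\Bigr]
+O(\gamma_{k-1}),
\end{equation}
with an absolute implied constant. We use this to show that a small slope cannot
push the iterates across the spiral.

\begin{lemma}\label{lem:barrier}
There are absolute constants $a,b,\bar\gamma\in(0,1]$ with the following property.
Suppose that $\psi'$ is $a$-Lipschitz, the run is nontrivial, $1\le k_1<k_2$, and
\[
\gamma_{k-1}\le\bar\gamma,\qquad d_k\le1/4,\qquad
\psi'(d_k)\le b\sqrt{\gamma_{k-1}}\qquad(k_1\le k<k_2).
\]
Then $\vartheta_{k_2}-\vartheta_{k_1}\ge\log(d_{k_1}/d_{k_2})-8$.
\end{lemma}

\begin{proof}
The projection is inactive at these steps by \eqref{eq:step}. Put
$\sigma_k:=\psi'(d_k)/d_k+\gamma_{k-1}$, and suppose that $\omega_k\ge0$. By
\eqref{eq:D} and Lemma~\ref{lem:gradient}(i),
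\[
\norm{x^{k+1}-x^k}\le3\alpha_kd_k(\sigma_k+\omega_k).
\]
Also $\norm{\nabla\omega}\le2/d$, and $|(\psi'(d)/d)'|\le a/d$ almost everywhere.
Hence there is an absolute constant $C_1\ge1$, independent of $a$, such that
\[
|\omega_{k+1}-\omega_k|\le C_1\alpha_k(\sigma_k+\omega_k),\qquad
\sigma_{k+1}-\sigma_k\le C_1a\alpha_k(\sigma_k+\omega_k).
\]
By \eqref{eq:phase}, we can also arrange that
\begin{equation}\label{eq:push}
\omega_{k+1}-\omega_k\ge\alpha_k(\eta\omega_k/2-C_1\sigma_k)
\qquad\text{if }\mu_k=1\text{ and }0\le\omega_k\le1 .
\end{equation}
Set
\[
M_0:=\frac{4C_1}\eta,\qquad a:=\frac\eta{8C_1M_0},\qquad b:=\frac1{4M_0},\qquad
\bar\gamma:=\min\{a,b^2\}.
\]
Then $2M_0\sigma_k\le4M_0a\le1$. Shift all angles by a multiple of $2\pi$ so that
$1\le\omega_{k_1}<1+2\pi$. We claim that $\omega_k\ge M_0\sigma_k$ for
$k_1\le k\le k_2$.

The claim holds at $k_1$. If it holds at $k<k_2$, then
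$M_0(\sigma_{k+1}-\sigma_k)\le\eta\alpha_k\omega_k/4$. There are two cases.
If $\omega_k>2M_0\sigma_k$, then, since $\alpha_k\le a$,
\[
\omega_{k+1}-M_0\sigma_{k+1}\ge\omega_k/2-(2C_1+1)\alpha_k\omega_k\ge0 .
\]
If $\omega_k\le2M_0\sigma_k$, then $\omega_k\le1$ and
\[
d_k\omega_k\le2M_0\bigl(\psi'(d_k)+\gamma_{k-1}\bigr)\le\sqrt{\gamma_{k-1}} .
\]
Thus $D(x^k)\le\gamma_{k-1}/2$ and $\mu_k=1$. Now \eqref{eq:push} gives
$\omega_{k+1}-\omega_k\ge\eta\alpha_k\omega_k/4$, and the claim again holds at $k+1$.
In particular $\omega_{k_2}\ge0\ge\omega_{k_1}-8$, which is the assertion.
\end{proof}

The last ingredient is a decay estimate that is uniform over profiles.

\begin{lemma}\label{lem:decay}
Along a nontrivial run, $W_k:=\theta_k-1+3\gamma_{k-1}$ is nonincreasing for
$k\ge1$, and
\begin{equation}\label{eq:W}
\psi(d_k)\le W_k,\qquad W_{k+1}\le4s_k+12\gamma_{k-1}.
\end{equation}
Moreover, for $1\le k_1<k_2$,
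\begin{equation}\label{eq:decay}
W_{k_2}\le24\gamma_{k_1-1}+129\Bigl(\sum_{k_1\le k<k_2}\alpha_k\Bigr)^{-1}.
\end{equation}
In particular, $d_k\to0$ for every admissible schedule.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:descent} gives $W_{k+1}\le W_k-\alpha_ks_k^2/2$ and
$\psi(d_k)\le W_k\le\psi(d_k)+3\gamma_{k-1}$. Every vector in $N_{\cS}(x)$ has a
nonnegative inner product with $\xi$. Thus Lemmas~\ref{lem:descent}(iii) and
\ref{lem:gradient}(iii) yield
\[
\psi(d_{k+1})\le d_{k+1}\psi'(d_{k+1})\le4s_k+9\gamma_{k-1},
\]
which proves \eqref{eq:W}. Suppose that $W_{k_2}>24\gamma_{k_1-1}$, and let
$k_1\le k<k_2$. Then $s_k\ge W_{k+1}/8$. Also $W_{k+1}\le1/8+W_{k+1}/8$, so
$W_{k+1}\le1$. Therefore
\[
W_k\ge W_{k+1}+\frac{\alpha_kW_{k+1}^2}{128},\qquad
\frac1{W_{k+1}}-\frac1{W_k}\ge\frac{\alpha_k}{129}.
\]
Summation gives \eqref{eq:decay}.
\end{proof}

\subsection{Power Schedules}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
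Sufficiency is Theorem~\ref{thm:positive}(ii). Suppose that
$\beta\le2\nu/(2\nu+1)$, that is, $(1-\beta)\nu\ge\beta/2$. Take $\psi(d):=a_0d^p$ on
$[0,1]$, extended affinely. For small $a_0$ this is a profile with an
$a$-Lipschitz derivative. On $[0,1]$,
\begin{equation}\label{eq:powerprofile}
\psi'=p\,a_0^{1/p}\psi^\nu ,
\end{equation}
so the instance has exponent $\nu$. Apply \eqref{eq:decay} with
$k_1=\lceil k/2\rceil$ and $k_2=k\ge2$. It gives
$\psi(d_k)\le C(k^{-\beta}+k^{\beta-1})$, with $C$ independent of $a_0$ and of the
nontrivial run. Since $\nu\ge1/2$ and $(1-\beta)\nu\ge\beta/2$,
\[
\psi'(d_k)\le C'a_0^{1/p}k^{-\beta/2}\le b\sqrt{\gamma_{k-1}}
\]
if $a_0$ is small enough. Because $d_k\to0$, Lemma~\ref{lem:barrier} applies with a
fixed large $k_1$ and every $k_2>k_1$. Hence $\vartheta_k\to\infty$.
\end{proof}

For $f\equiv1$, the lifted potential of \cite{Tao2} reduces to
\[
\mathcal L(x,\tau):=G_{\tau^r}(x)+\lambda'\tau^r+\iota_{\cS\times[0,\bar\tau]}(x,\tau),
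\qquad G_0:=G,
\]
where $r\ge2$ is an integer, $\lambda'\ge\lambda$, and $\bar\tau\in(0,1]$ is small.

\begin{proposition}\label{prop:lift}
For the instance in Theorem~\ref{thm:power} with $\nu=1/2$, every such $\mathcal L$
is KL. Thus the lifted KL property does not imply convergence for any power
schedule with $\beta\le1/2$.
\end{proposition}

\begin{proof}
Write $\gamma=\tau^r$. By \eqref{eq:envelope},
$0\le\mathcal L-1\le a_0d^2+\lambda'\gamma$ on $\dom\mathcal L$. Let $w$ be a Fr\'echet
subgradient at $(x,\tau)$. If $\tau>0$, the proof of Lemma~\ref{lem:gradient} shows
that $z:=\nabla g_\gamma(Ax)$ has $\norm z^2\le5$. Since
$\partial_\gamma g_\gamma(Ax)=-\norm z^2/2$,
\[
\norm w\ge r\tau^{r-1}(\lambda'-\norm z^2/2)\ge\gamma^{1-1/r}.
\]
Taking the radial component of $w$ and using Lemma~\ref{lem:gradient}(i),(ii)
and \eqref{eq:D} gives $2a_0d\le\norm w+4\sqrt\gamma$. Both resulting bounds also
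hold at $\tau=0$. Hence
\[
0\le\mathcal L-1\le C\bigl(\norm w^2+\norm w^{r/(r-1)}\bigr).
\]
This inequality passes to limiting subgradients, and gives the KL property
with exponent $1-1/r$.
\end{proof}

\subsection{Arbitrary Schedules}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:positive} gives (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is
immediate. Suppose that $\sum_k\gamma_k^{3/2}=\infty$. We find a profile and a
nonconvergent run. For $j\ge0$, put
\[
\rho_j:=2^{-j},\qquad
I_j:=\{k\ge1:\rho_{j+1}^2<\gamma_{k-1}\le\rho_j^2\},\qquad
T_j:=\sum_{k\in I_j}\alpha_k .
\]
Each $I_j$ is a finite, possibly empty, interval of integers, and
$\sum_j\rho_jT_j=\infty$.

\medskip\noindent\textbf{Step 1: the case where $\rho_jT_j$ is unbounded.}
Let $R_i:=e^{-20i}$ for $i\ge1$. For indices $j_1<j_2<\cdots$ to be chosen, let
$\psi'$ interpolate linearly the values $\psi'(R_i):=b\rho_{j_i+1}$, and be
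constant beyond $R_1$. Integration over $[R_{i+1},e^{-10}R_i]$ gives
$\psi(e^{-10}R_i)\ge c_0\rho_{j_i}R_i$ for an absolute constant $c_0>0$. As
$\rho_jT_j$ is unbounded, we can choose the $j_i$ so that $\psi'$ is $a$-Lipschitz and
\[
24\rho_{j_i}^2+129/T_{j_i}\le c_0\rho_{j_i}R_i .
\]
Consider any nontrivial run and a large $i$. By Lemma~\ref{lem:decay}, the index
$k_2:=1+\max I_{j_i}$ has $d_{k_2}\le e^{-10}R_i$. Let $k_1-1$ be the last index before
$k_2$ at which $d_k>R_i$. By \eqref{eq:step}, $R_i/2\le d_{k_1}\le R_i$, so
$k_1<k_2$ and $k_1\to\infty$ as $i\to\infty$. For $k_1\le k<k_2$,
\[
\psi'(d_k)\le b\rho_{j_i+1}\le b\sqrt{\gamma_{k-1}} .
\]
Lemma~\ref{lem:barrier} gives $\vartheta_{k_2}-\vartheta_{k_1}\ge2-\log2>1$. This
occurs arbitrarily late, so the run does not converge.

\medskip\noindent\textbf{Step 2: construction when $\rho_jT_j$ is bounded.}
We now build the profile together with a sequence satisfying
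\begin{equation}\label{eq:free}
x^{k+1}=x^k-\alpha_k\nabla G_{\gamma_{k-1}}(x^k).
\end{equation}
This step depends on the profile only through $\psi'(d_k)$. Lemma~\ref{lem:gradient},
\eqref{eq:step}, and \eqref{eq:phase} apply to it as soon as
$0\le\psi'(d_k)\le d_k\le1/2$.

Put $c:=\eta/32$. A state consists of a level $j$, a current iterate $x^k$, and a
number $R\in(0,d_k]$. In each state $\psi'$ has been defined on $[R,\infty)$, where it
is nondecreasing and $1$-Lipschitz, and $\psi'(R)=c\rho_j$. Fix a large $j_0$, and
let $k_0$ be the first index with $\gamma_{k_0-1}\le\rho_{j_0}^2$. Start from
\[
j=j_0,\qquad k=k_0,\qquad R=d_{k_0}=1/10,\qquad \omega_{k_0}=1,
\]
with $\psi'$ constant on $[R,\infty)$. Repeat the following moves.
\begin{enumerate}[label=\textup{(\Alph*)}]
\item If $k\in I_j$, compute $x^{k+1}$ from \eqref{eq:free}. Replace $R$ by
$\min\{R,d_{k+1}\}$, extend $\psi'$ as a constant, and increase $k$ by one.
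\item Otherwise, replace $R$ by $R-c\rho_{j+1}$, extend $\psi'$ with slope one, and
increase $j$ by one.
\end{enumerate}
We claim that the moves are well defined, that $\vartheta_k$ is nondecreasing, and
that every state satisfies
\begin{equation}\label{eq:inv}
e^{\vartheta_k}\le e^{\vartheta_{k_0}}+60\sum_{k_0\le l<k}\alpha_l\sqrt{\gamma_{l-1}},
\qquad\omega_k\le2,\qquad R(\vartheta_k+\log R)\ge\frac{\rho_j}4 .
\end{equation}

\medskip\noindent\textbf{Step 3: verification of the claim.}
The initial state satisfies \eqref{eq:inv}. Suppose that the claim holds so far.
Since $\rho_jT_j$ is bounded, \eqref{eq:inv} gives
\begin{equation}\label{eq:conseq}
\frac1{C_2j}\le e^{-\vartheta_k}\le R\le d_k\le e^{2-\vartheta_k}\le\frac e{10},
\qquad d_k\omega_k\ge\frac{\rho_j}4,
\end{equation}
with $C_2$ independent of $j_0$. By taking $j_0$ large, we may thus assume that
$\rho_j$ and $\rho_j/R$ are below any prescribed absolute constant. In particular,
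$\psi'(d_k)\le c\rho_j+d_k-R\le d_k$.

Move (B) keeps $R$ positive and affects only the last inequality in
\eqref{eq:inv}. The function $t\mapsto t(\vartheta_k+\log t)$ has derivative at most
$1+\omega_k\le3$ on $(0,d_k]$. Its new value is therefore at least
$\rho_j/4-3c\rho_{j+1}\ge\rho_{j+1}/4$.

Consider move (A), and write $\gamma:=\gamma_{k-1}\in(\rho_j^2/4,\rho_j^2]$. By
\eqref{eq:step}, $\norm{x^{k+1}-x^k}\le2\rho_j^2$. We check the three inequalities
in turn.

The point $\hat x$ in Lemma~\ref{lem:gradient} has
$|\omega(\hat x)-\omega_k|\le C\gamma$. Since $\rho_j/2\le\omega_k\le2$, we get
$\sin\omega(\hat x)>0$. Part (iv) of that lemma gives
\[
0\le\norm{x^k}\norm{x^{k+1}}\sin(\vartheta_{k+1}-\vartheta_k)\le2\alpha_kd_k\sqrt\gamma .
\]
Hence $0\le\vartheta_{k+1}-\vartheta_k\le4\alpha_kd_k\sqrt\gamma$. As
$d_ke^{\vartheta_k}\le e^2$, the first inequality in \eqref{eq:inv} is preserved.

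If $\omega_k\le1$, then $\omega_{k+1}\le2$ by \eqref{eq:phase}. If
$1\le\omega_k\le2$, then $D(x^k)\ge\eta R^2(1-\cos1)>3\gamma$, so $\mu_k=0$. Since
$\psi'(d_k)\ge c\rho_j$ and $\gamma\le\rho_j^2$, \eqref{eq:phase} then gives
$\omega_{k+1}\le\omega_k$. This proves the second inequality.

If $d_{k+1}\ge R$, the third follows from $\vartheta_{k+1}\ge\vartheta_k$. Suppose
that $d_{k+1}<R$. Then $d_k-R\le2\rho_j^2$, so $\psi'(d_k)\le2c\rho_j$. If we had
$d_k\omega_k\le\rho_j/2$, then $\omega_k\le1$ and $D(x^k)\le\gamma/2$, so $\mu_k=1$. In
that case $\ip{\nabla D(x^k)}{\mathbf e}\ge\eta d_k\omega_k/2$, and \eqref{eq:conseq}
would give
\[
-\ip{\nabla G_\gamma(x^k)}{\mathbf e}\ge\eta\rho_j/8-2c\rho_j-3\rho_j^2>0 .
\]
This implies $d_{k+1}\ge d_k\ge R$, a contradiction. Therefore
$d_k\omega_k>\rho_j/2$. The product $d\cdot\omega$ has a uniformly bounded gradient
along the step, so $d_{k+1}\omega_{k+1}\ge\rho_j/2-C\rho_j^2\ge\rho_j/4$. This is the
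third inequality for the new value $R=d_{k+1}$.

\medskip\noindent\textbf{Step 4: infinite winding.}
Both moves occur infinitely often, because $0<\gamma_k\to0$. The function
\[
V:=\vartheta-\int_0^dt(1+t)^{-2}\,\mathrm dt
\]
has gradient $-\xi/\norm x^2$ and a bounded Hessian. For $k\in I_j$,
Lemma~\ref{lem:gradient}(iii), \eqref{eq:step}, and \eqref{eq:conseq} give
\[
V(x^{k+1})-V(x^k)\ge\alpha_k\bigl(\tfrac49c\rho_jd_k-C\rho_j^2\bigr)
\ge\tfrac14c\,\alpha_k\rho_je^{-\vartheta_k}.
\]
If $\vartheta_k$ were bounded, this would contradict $\sum_j\rho_jT_j=\infty$. Hence
$\vartheta_k\to\infty$. By \eqref{eq:conseq}, $d_k\to0$ and $R\to0$. The construction
thus defines a profile on all of $[0,\infty)$, and the sequence has cluster set
$\Sone$.

\medskip\noindent\textbf{Step 5: exact realization.}
Put $\gamma_{-1}:=\gamma_0$. Each map $\alpha_k\nabla G_{\gamma_{k-1}}$ is a contraction
on $\R^2$, so \eqref{eq:free} can be solved backward for $x^{k_0-1},\dots,x^0$.
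Take $z^0:=\nabla g_{\gamma_0}(Ax^0)$, and enlarge the disc $\cS$ until it contains
the whole sequence. The sequence is then an S-FSPS run, and (c) fails.
\end{proof}

\begin{remark}
A rank condition on $A$ does not help. In \eqref{eq:instance}, use $A=I_3$ and the
full-dimensional feasible set $\cS\times[0,1]$, with $h$ independent of $t$. The
objective $1+\psi(d)+2t$ is again convex and KL. Start with the last coordinates
of $x^0$ and $z^0$ equal to zero. Every later $z^k$ has a positive last coordinate,
so the projection keeps $t=0$ and the planar run is reproduced.
\end{remark}

\subsection{Nonsmooth Fractional Construction}

Smoothness of the denominator is essential in Definition~\ref{def:KL}(a).

\begin{theorem}\label{thm:frac}
There is an instance satisfying Assumption~\ref{ass}, with $\cS=\frac32\Bb$, $h=0$,
and
\[
F(x)=1+\tfrac\eta4\dist(x,\Bb)^2,
\]
that has the following property. For every admissible schedule and all
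sufficiently large $L$, every nontrivial run has cluster set $\Sone$, whichever
subgradients $y^{k+1}$ are selected.
\end{theorem}

\begin{proof}
\textbf{Step 1: problem data.}
Keep $A$ and $K$ as in \eqref{eq:instance}. Put $B:=\eta d^2\sin\omega$,
$F:=1+\frac\eta2\Phi$, and
\begin{gather*}
H_0:=F(1+\Phi),\qquad H_1:=H_0+FB,\\
f:=1+\Phi+\max\{B,0\},\qquad g(x,t):=\max\{H_0(x)+t,\ H_1(x)+2t\}.
\end{gather*}
The functions $H_0$, $f$, and
$H_1=F+(\Phi+B)+\frac\eta2(\Phi^2+\Phi B)$ are convex by Lemma~\ref{lem:convex}.
Since $g(Ax)=F(x)f(x)\ge1$, the objective is $F$ and Assumption~\ref{ass} holds.

For $k\ge1$, the argument of Lemma~\ref{lem:gradient} gives
\[
A^*z^k=\nabla(H_0+\mu_kFB)(\hat x^k),\qquad \norm{A^*z^k}\le Cd_k,\qquad
\norm{\hat x^k-x^k}\le C\gamma_{k-1}d_k .
\]
Here $d(\hat x^k)\le d_k$, $\mu_k\in[0,1]$, and $\mu_k>0$ implies
$(FB)(\hat x^k)\ge\gamma_{k-1}$. Consequently,
\begin{equation}\label{eq:hidden}
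\mu_k>0\quad\Longrightarrow\quad(FB)(x^k)\ge(1-Cd_k^2)\gamma_{k-1}.
\end{equation}
Also $\norm{y^{k+1}}\le\frac32d_k$ and $|\theta_k-F(x^k)|\le\lambda\gamma_{k-1}$. Thus
$\norm{x^{k+1}-x^k}\le C(1+\gamma_0)\alpha_kd_k$. For large $L$ this is at most
$d_k/2$, so $d_k>0$ along every nontrivial run.

\medskip\noindent\textbf{Step 2: approach to the circle.}
Let $x\in\cS\setminus\Bb$, $z\in\partial g(Ax)$, and $y\in\partial f(x)$. The rule for a
maximum gives
\[
A^*z-Fy=f\,\nabla F+t\,\nabla B
\]
for a scalar $t$ that vanishes unless $B(x)=0$. Since $\ip{\nabla B}\xi=2B$, the
inner product of this vector with $\xi$ is $\eta fd^2/2>0$. Adding a vector from
$N_{\cS}(x)$ keeps it positive. All limiting lifted stationary points therefore
lie in $\Bb$. Lemma~\ref{lem:descent}(iv) now gives $F(x^k)\to1$, so $d_k\to0$.

\medskip\noindent\textbf{Step 3: infinite winding.}
For large $k$ the projection is inactive, and
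$|\omega_{k+1}-\omega_k|\le C_3\alpha_k$ for a constant $C_3$. We show that
$\omega_k>0$ implies $\omega_{k+1}>0$ for all large $k$. This is clear if
$\omega_k>C_3\alpha_k$. Otherwise $0<B(x^k)\le C_3d_k^2\gamma_{k-1}$. Then
$y^{k+1}=\nabla\Phi(x^k)+\nabla B(x^k)$, whereas $\mu_k=0$ by \eqref{eq:hidden}. It
follows that
\[
A^*z^k-\theta_ky^{k+1}=\tfrac\eta2d_k\mathbf e-\nabla B(x^k)+o(d_k).
\]
At these indices $\ip{\nabla\omega}{\nabla B}=\eta+o(1)$. Taylor's formula gives
\[
\omega_{k+1}-\omega_k=\alpha_k(\eta/2+o(1))>0 .
\]
After shifting the angles by a multiple of $2\pi$, we conclude that
$\vartheta_k>-\log d_k$ for all large $k$. Hence $\vartheta_k\to\infty$.
\end{proof}

\section{Adaptive Smoothing}\label{sec:adaptive}

By Theorem~\ref{thm:main}, a power schedule works on all KL instances only if
$\beta>2/3$. The residual bound $(\sum_{l\le k}\gamma_l)^{-1/2}$ supplied by
\eqref{eq:E} then decays more slowly than $k^{-1/6}$. Feedback avoids this loss.
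Fix $\kappa\in(0,1]$ and $0<\gamma_0\le\min\{1,G_{\min}/\ell^2\}$, and set
\begin{equation}\label{eq:rule}
\gamma_{k+1}:=\begin{cases}\gamma_k/2,&\text{if }s_k\le\gamma_k^\kappa,\\
\gamma_k,&\text{otherwise}.\end{cases}
\end{equation}
The case $\kappa=1$ is a test of the kind used in \cite{Chen}. The method remains
single-loop and fully split.

\begin{theorem}\label{thm:adaptive}
Run S-FSPS with the rule \eqref{eq:rule}, and let $\nu\in[1/2,1)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\kappa\le1/2$, then on every KL instance $\{x^k\}$ has finite length and
converges to a limiting lifted stationary point. If $2\kappa\nu<1$, the same holds
on every KL instance with exponent $\nu$.
\item If $2\kappa\nu\ge1$, there is an instance of the form in
Theorem~\ref{thm:power} on which every nontrivial run has cluster set $\Sone$. In
particular, every $\kappa>1/2$ fails on some KL instance.
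\item Let $\kappa=1/2$. As $\varepsilon\downarrow0$, the first index with
$s_k\le\varepsilon$ and $\gamma_k\le\varepsilon^2$ is $O(\varepsilon^{-4})$. For each run
on a KL instance, it is $o(\varepsilon^{-3})$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the choice of $\gamma_0$, all $\theta_k$ are positive and
Lemma~\ref{lem:descent}(ii) holds for all $k\ge1$. If there were only finitely many
halvings, $\theta_k$ would eventually decrease by at least a fixed amount at each
step. This is impossible. Thus $\gamma_k\to0$, and $s_k\to0$ along the halving
indices. Note also that $\gamma_{k-1}\le2\gamma_k$.

(i) There is one halving step at each level $\gamma=2^{-i}\gamma_0$, and its length
is at most $C\gamma^{1+\kappa}$. These lengths are summable. If $\kappa\le1/2$, every
other index $k\ge1$ is fast, and Proposition~\ref{prop:fast} gives finite length.

Suppose instead that $2\kappa\nu<1$. At a small level $\gamma$, consider the slow
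steps that are not halving steps, and let $k'$ be the first of them. They
satisfy $s_k>\gamma^\kappa$. By \eqref{eq:E} and \eqref{eq:slow}, their total
length is at most
\[
\gamma^{-\kappa}\sum_{k\ge k'}\alpha_ks_k^2\le C\gamma^{1/(2\nu)-\kappa},
\]
which is summable over the levels. In both cases, stationarity follows from
Lemma~\ref{lem:descent}(iv).

(ii) Use the profile $\psi=a_0d^p$ from the proof of Theorem~\ref{thm:power}. At a
halving index $k\ge1$, \eqref{eq:W} gives $W_{k+1}\le28\gamma_k^\kappa$. For large $l$,
apply this at the last halving index before $l$ to get
$\psi(d_l)\le W_l\le56\gamma_{l-1}^\kappa$. Hence $d_l\to0$. By
\eqref{eq:powerprofile},
\[
\psi'(d_l)\le56p\,a_0^{1/p}\gamma_{l-1}^{\kappa\nu}\le b\sqrt{\gamma_{l-1}}
\]
if $a_0$ is small, independently of the run. Lemma~\ref{lem:barrier} gives
$\vartheta_l\to\infty$. For the last assertion, take $\nu=1/(2\kappa)$.

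(iii) Let $i_\varepsilon$ be the first $i$ with $2^{-i}\gamma_0\le\varepsilon^2$. The
halving index at this level meets both tolerances. Let $n_i$ count the other
steps with $k\ge1$ at level $i$. Each decreases $E_k$ by at least a constant times
$4^{-i}$, so $n_i=O(4^i)$. Each also has length at least a constant times
$2^{-3i/2}$. On a KL instance, the total length at level $i$ tends to zero by (i),
so $n_i=o(2^{3i/2})$. Summing $n_i+1$ over $i\le i_\varepsilon$ proves both bounds.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The KL property of the problem controls all S-FSPS steps whose residual is at
least of order $\sqrt{\gamma_k}$. Below that scale, smoothing can impose a spiral
motion that is absent from the objective. This accounts for both the criterion
$\sum_k\gamma_k^{3/2}<\infty$ and the square-root test for adaptive smoothing.

The objectives in the power-schedule examples are convex, and semialgebraic when
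$\nu$ is rational, but the function $g$ is not definable. The examples therefore
do not rule out convergence for slow schedules when all the data are definable.
They show that a proof of such a result must use more than the KL property of
the objective or of the lifted potential.

\appendix
\section{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

\begin{proof}
Part (i) follows from \eqref{eq:envelope}. For $k\ge1$ we have $Q_k(x^k)=0$ and
$x^{k+1}=\Proj_{\cS}(x^k-\alpha_k\nabla Q_k(x^k))$. Thus
\begin{equation}\label{eq:normal}
(x^k-x^{k+1})/\alpha_k-\nabla Q_k(x^k)\in N_{\cS}(x^{k+1}).
\end{equation}
The gradient $\nabla Q_k$ is $1/\alpha_k$-Lipschitz on $\cS$, which gives (iii).
Testing \eqref{eq:normal} at $x^k$ and using the descent lemma gives
$Q_k(x^{k+1})\le-\alpha_ks_k^2/2$. If $\theta_k\ge0$ or $f$ is constant, the subgradient
inequality for $f$ and \eqref{eq:envelope} then yield
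\[
(\theta_{k+1}-\theta_k)f(Kx^{k+1})
\le-\tfrac12\alpha_ks_k^2+\tfrac12\ell^2(\gamma_{k-1}-\gamma_k).
\]
This proves (ii).

If $\gamma_k\to0$, parts (i) and (ii) show that $\theta_k$ and $F(x^k)$ have a common
limit and that $\sum_k\alpha_ks_k^2<\infty$. For an admissible schedule
$\sum_k\alpha_k=\infty$, so $\liminf_ks_k=0$.

Finally, suppose that $x^k\to\bar x$ and $s_k\to0$ along a subsequence. Then
$x^{k+1}\to\bar x$ along it, and by boundedness we may assume that $z^k\to\bar z$ and
$y^{k+1}\to\bar y$. By \eqref{eq:moreau} and the closedness of subdifferential graphs,
$\bar z\in\partial g(A\bar x)$ and $\bar y\in\partial f(K\bar x)$. Since
$\bar\theta=F(\bar x)$, passing to the limit in \eqref{eq:normal} proves stationarity.
\end{proof}

\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

\begin{proof}
Let $\varrho=1+d$ be the polar radius. In the orthonormal polar frame, the entries
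of $\nabla^2U$ on $\{d>0\}$ satisfy
\[
|U_{\varrho\varrho}|\le Cd^{i-2},\qquad
\Bigl|\frac{U_{\varrho\vartheta}}\varrho-\frac{U_\vartheta}{\varrho^2}\Bigr|
\le C\frac{d^{i-1}}\varrho,\qquad
\Bigl|\frac{U_\varrho}\varrho+\frac{U_{\vartheta\vartheta}}{\varrho^2}\Bigr|
\le C\frac{d^{i-1}}\varrho .
\]
In the same frame, $\nabla^2(d^i)$ is diagonal, with entries $i(i-1)d^{i-2}$ and
$id^{i-1}/\varrho$. Since $d\le\varrho$, their geometric mean is at least
$d^{i-1}/\varrho$. Hence, for a sufficiently small absolute constant $\eta$,
\[
-\nabla^2(d^i)\preceq4\eta\nabla^2U\preceq\nabla^2(d^i)\qquad\text{on }\R^2\setminus\Sone .
\]
Because $\norm{\nabla U}\le Cd^{i-1}$, the function $U$ is $C^1$ on $\R^2$. A line
meets $\Sone$ in at most two points. Integrating the Hessian bounds along
segments therefore proves both the convexity and the local Lipschitz assertion.
For $i=2$, the bound $\norm{\nabla^2(d^2)}\le2$ gives $\eta\norm{\nabla^2U}\le1/2$.
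\end{proof}

\end{document}
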